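# The Sample Complexity of Bounding the Risk of the Majority Vote by the Higher Moments of the Gibbs Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of examples needed to bound the risk of a weighted majority vote of $n$ classifiers through the moments of the error of its Gibbs classifier. Fix an even $k$, and assume that the first $k$ true moments give the bound zero for some posterior. We show that $n^{(k/2+o(1))n}$ examples are necessary and sufficient to certify, for at least one posterior, that this bound is below a fixed level in $]0,1/2[$. The lower bound holds for decision stumps, and it persists if the certificate may use $2^{o(n)}$ moments. If the input distribution is known exactly and $k$ moments are used, then $n^{(k/2-1+o(1))n}$ labelled examples are necessary and sufficient.

## 1 Introduction

The bound $C_Q$ of Lacasse et al. [1] controls the risk of a majority vote by the mean and variance of the weight of the voters that err. It can be zero even when the Gibbs risk is nearly $1/2$. However, its empirical estimates deteriorate when the expected disagreement of the voters approaches $1/2$. The authors of [1] argued informally that this is unavoidable with two moments. They proposed unlabelled data as a partial remedy and suggested that higher moments might be another. Later work has refined the second-order bounds [2, 3, 4, 5] and introduced bounds of higher order [6]. To our knowledge, the number of examples that this approach requires has not been determined.

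In this paper, we determine it to first order in the exponent, for $n$ voters, in the worst case, and assuming that some posterior has a moment bound equal to zero. When some posterior has $C_Q=0$, the answer is $n^{(1+o(1))n}$, and no subexponential number of moments lowers the exponent. When only the bound of a fixed even order $k$ is assumed to vanish, the answer is $n^{(k/2+o(1))n}$. For certificates of order $k$, unlimited unlabelled data saves one factor $n^{(1+o(1))n}$ in the number of labels, and no more. These lower bounds concern the passage through moments. The risk itself can be estimated to constant accuracy from $O(n)$ examples by VC theory [7].

The closest earlier results are of two kinds. Shamir [8] used rare examples to prove lower bounds for linear least squares; see [9] for the role of a known input distribution there. Håstad [10] and Alon and Vu [11] constructed Boolean linear systems whose solutions have size $n^{(1/2+o(1))n}$. For $C_Q$ itself, which is a least-squares criterion, these two ideas are the natural route to a lower bound. They do not suffice for higher moments, because a posterior can sacrifice one equation of the system, and a polynomial of higher degree can vanish on the resulting outliers. The same fragility limits the weight lower bound of [12, Proposition 44] to error $1/(n+2)$. We therefore build a fault-tolerant version of the Alon–Vu system, and then count the roots that a useful polynomial must have.

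## 2 Basic Definitions

Let $h_1,\dots,h_n:\mathcal X\to\{-1,+1\}$ be the voters, and let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$ with marginal $D_{\mathcal X}$. We associate with an example $(\mathbf x,y)$ the vector $v=(yh_1(\mathbf x),\dots,yh_n(\mathbf x))\in\{-1,+1\}^n$. A posterior $Q$ is a probability vector, and its *margin* is
$$M_Q\stackrel{\rm def}{=}\langle Q,v\rangle=1-2W_Q,$$
where $W_Q$ is the $Q$-weight of the voters that err. The risk of the majority vote satisfies $R(B_Q)\le\Pr(M_Q\le0)$.

**Definition 1** A real polynomial $p$ is *admissible* if $p\ge0$ on $[-1,1]$ and $p\ge1$ on $[-1,0]$. The *moment bound of order $k$* is
$$C^{(k)}_Q(D)\stackrel{\rm def}{=}\inf\{\mathbf E_D\,p(M_Q):\ p\text{ admissible},\ \deg p\le k\}.$$

We have $C_Q^{(k)}\ge\Pr(M_Q\le 0)$. By duality, $C_Q^{(k)}$ is the best bound on this probability that depends only on the first $k$ moments of $W_Q$ [13]. When $\mathbf EM_Q>0$, the bound of [1] is $C_Q=\min_{a\ge0}\mathbf E(1-aM_Q)^2\ge C_Q^{(2)}$. The oracle bounds of [3, 4] also come from admissible quadratics. The binomial bound of [6] comes from the admissible polynomial $2\Pr(\mathrm{Bin}(k,\frac{1-t}2)\ge k/2)$.

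**Definition 2** Fix $\delta\in\,]0,1/2[$. A *certificate of order $k$* is a function $\Phi(S,Q)$ such that, for every $D$,
$$\Pr_{S\sim D^m}\Big(\forall Q:\ C_Q^{(k)}(D)\le\Phi(S,Q)\Big)\ge1-\delta .$$
A *semi-supervised certificate* may also depend on $D_{\mathcal X}$.

Any uniform upper confidence bound on one of the oracle bounds above is thus a certificate, whether or not it is derived by PAC-Bayes methods.

We will use three published results. The first is the following.

**Theorem 3** *(Alon and Vu [11]) The largest absolute value of an entry of the inverse of an invertible $b\times b$ matrix with entries in $\{0,1\}$ is $b^{(1/2+o(1))b}$.*

The second is the Littlewood–Offord inequality of Erdős [14]. If at least $V$ of the reals $\rho_i$ exceed $\sigma$ in absolute value, then $\sum_i\pm\rho_i$, with independent uniform signs, falls in a given interval of length $2\sigma$ with probability at most $V^{-1/2}$.

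The third is A. A. Markov's inequality [15]. A polynomial $p$ of degree at most $K$ satisfies $\max_I|p'|\le(2K^2/|I|)\max_I|p|$ on every compact interval $I$.

Throughout, $k=2q$ is a fixed positive even integer, and asymptotic notation refers to $n\to\infty$ with $k$, $\epsilon$ and $\delta$ fixed.

## 3 Bounds on $C_Q^{(k)}$ that Apply to Arbitrarily Weak Voters

We first describe the posteriors whose moment bound vanishes.

**Proposition 4** *We have $C_Q^{(k)}(D)=0$ if and only if $M_Q$ almost surely takes at most $q$ values, all positive. If such a posterior exists, then there is one whose margins are also at least*
$$\gamma_n\stackrel{\rm def}{=}n^{-1}(n+q)^{-(n+q)/2}=n^{-(1/2+o(1))n}.$$

*Proof.* If there are at most $q$ values $r_i$, all positive, use the admissible polynomial
$$p(t)=\prod_i(1-t/r_i)^2.\tag{1}$$

Conversely, suppose that $C_Q^{(k)}=0$, so that all margins are positive. Take admissible polynomials $p_j$ with $\mathbf E\,p_j(M_Q)\to0$, and divide each by its maximum on $[-1,1]$, which is at least $1$. A subsequence converges to a nonzero polynomial of degree at most $k$ that is nonnegative on $[-1,1]$ and vanishes at every margin value. Each of these roots, except possibly $1$, is at least double. Hence there are at most $q$ of them.

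For the last claim, let $j(v)$ be the index of the margin value of $v$. The polyhedron
$$\{(w,r):\ w\ge0,\ r\ge1,\ \langle w,v\rangle=r_{j(v)}\text{ for all }v\text{ in the support}\}$$
is nonempty and contains no line, so it has a vertex. By Cramer's rule and Hadamard's inequality, the coordinates of this vertex are at most $(n+q)^{(n+q)/2}$. Take the posterior $w/\|w\|_1$. ∎

Put $\Delta_m=(kn^2+\ln\frac1\delta)/m$.

**PAC-Bound 1** *With probability at least $1-\delta$, every $Q$ whose training margins take at most $q$ values, all at least $\gamma>0$, satisfies $C_Q^{(k)}\le(2/\gamma)^k\Delta_m$.*

**PAC-Bound 2** *(semi-supervised) With probability at least $1-\delta$, the following holds for every $Q$ with positive training margins. If $|M_Q|$, whose law is determined by $D_{\mathcal X}$, almost surely takes at most $q$ values, all at least $\gamma>0$, then $C_Q^{(k)}\le4(2/\gamma)^{k-2}\Delta_m$.*

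*Proof.* A nonempty hyperplane section of the cube is determined by the affine hull of at most $n$ of its points. There are thus at most $2^{qn^2}$ nonempty unions of at most $q$ sections. By a union bound, with probability at least $1-\delta$, every such union or complement of such a union that is missed by the sample has probability at most $\Delta_m$.

Now use (1), with the $r_i$ equal to the values in the statement. In the first case, $p(M_Q)$ is zero on a union of sections containing the sample, and it is at most $(2/\gamma)^k$ elsewhere. In the second case, $p(M_Q)$ is almost surely zero outside the event $M_Q\in\{-r_1,-r_2,\dots\}$. The sample misses this event, and $p(-r_j)\le4(2/\gamma)^{k-2}$. ∎

Both bounds become certificates when we assign the value $1$ to all other posteriors. Suppose that some posterior has $C_Q^{(k)}=0$. By Proposition 4, the minimum of the certificate over $Q$ is then at most $\epsilon$ with $n^{(k/2+o(1))n}$ examples for Bound 1, and with $n^{(k/2-1+o(1))n}$ labelled examples for Bound 2. For $k=2$, Bound 2 needs only $O(n^2)$ labels.

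## 4 New Inapproachability Theorems

The next two theorems show that both exponents are optimal. In both, $\mathcal X=\{-1,+1\}^n$ and the voters are the decision stumps $h_i(\mathbf x)=x_i$. In particular, every posterior has KL divergence at most $\ln n$ from the uniform prior.

**Theorem 5** *For every even $k\ge2$ and every $\epsilon\in\,]0,1/2[$, there is $c>0$ such that, for all large $n$, some distribution $D_0$ has the following properties. Some posterior has $C_Q^{(k)}(D_0)=0$. Yet, if $m\le n^{(k/2-\epsilon)n}$, every certificate $\Phi$ of any order $K\le2^{cn}$ satisfies*
$$\Pr_{S\sim D_0^m}\Big(\forall Q:\ \Phi(S,Q)\ge\tfrac12-\epsilon\Big)\ge1-\delta-\epsilon.\tag{2}$$

**Theorem 6** *(semi-supervised) For every even $k\ge4$, every $\epsilon\in\,]0,1/2[$ and all large $n$, some distribution $D_0$ has the following properties. Some posterior has $C_Q^{(k)}(D_0)=0$. Yet, if $m\le n^{(k/2-1-\epsilon)n}$, every semi-supervised certificate of order $k$ satisfies (2).*

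The range of $K$ in Theorem 5 is optimal up to the value of $c$. To see this, let $t_i$ be the at most $2^n$ values of $M_Q$, and let $g$ be the Lagrange interpolant of the values $I(t_i\le0)+\epsilon'$, where $\epsilon'>0$. The polynomial $g(t)+a\prod_i(t-t_i)^2$ is admissible for large $a$. Hence $C_Q^{(K)}=\Pr(M_Q\le0)$ for $K\ge2^{n+1}$, and VC theory estimates this quantity uniformly from $O(n)$ examples.

Both theorems follow from a statement about pairs of nearby distributions.

**Proposition 7** *In the setting of either theorem, there are distributions $D_0,D_1$ of $v$ and a vector $w^*$ such that:*

1. *under $D_0$, $\langle w^*,v\rangle$ takes at most $q$ values, all positive;*
2. *$\mathbf E_{D_1}p(\langle w,v\rangle)\ge\frac12-\epsilon$ for every $w$ with $\|w\|_1\le1$ and every admissible $p$ of degree at most $2^{cn}$ (Theorem 5) or at most $k$ (Theorem 6);*
3. *$D_1=(1-\eta)D_0+\eta D'$. For Theorem 5, $\eta=\epsilon n^{-(k/2-\epsilon)n}$ and $D'$ is uniform on the cube. For Theorem 6, $\eta=\epsilon n^{-(k/2-1-\epsilon)n}$ and $D'$ is the law of $-v$ under $D_0$.*

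*Proof of Theorems 5 and 6.* After changing the signs of some coordinates, we may assume that $w^*\ge0$. Turn $v$ into an example by drawing an independent uniform label $y$ and setting $\mathbf x=yv$. By Proposition 4, the posterior $w^*/\|w^*\|_1$ has $C^{(k)}_Q(D_0)=0$.

By item 2, the event in (2) has probability at least $1-\delta$ under $D_1^m$. The total variation distance between $D_0^m$ and $D_1^m$ is at most $m\eta\le\epsilon$. In Theorem 6 the two distributions have the same marginal on $\mathcal X$, so the certificate is the same function of $S$ under both. ∎

An unlabelled example is no more informative than a labelled one. Theorem 5 therefore also bounds the total size of the two samples in the semi-supervised setting of [1].

## 5 A Distribution on Which Every Useful Vote Has Tiny Margins

A *relation* is an equation stating that a sum of distinct variables is zero. Its *residual* under an assignment is the value of that sum. We first build a system of relations that multiplies by a huge number, even when some of its relations fail.

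**Lemma 8** *For all large $b$, there are a number $\Gamma$ with $|\Gamma|=b^{(1/2+o(1))b}$ and a system of at most $2b$ relations, called a gate, in two terminals $\alpha,\omega$ and $b+o(b)$ private variables, such that:*

1. *every pair with $\omega=\Gamma\alpha$ extends to an exact solution;*
2. *for any $\sigma>0$, if fewer than $s=\lfloor b/\log^2b\rfloor$ residuals exceed $\sigma$ in absolute value, then $|\omega-\Gamma\alpha|\le2^b|\Gamma|\sigma$.*

*Proof.* Take an extremal matrix $A$ from Theorem 3, and let $\Gamma=(A^{-1})_{ij}$ be an entry of largest absolute value. The $b+1$ *basic* relations are
$$A\varphi+\alpha e_j=0,\qquad \varphi_i+\omega=0,$$
with private variables $\varphi\in\mathbb R^b$. They are solvable when $\omega=\Gamma\alpha$. Their residual vector $\rho$ always satisfies
$$|\omega-\Gamma\alpha|\le(b|\Gamma|+1)\|\rho\|_\infty.\tag{3}$$

Let $L$ be a $2s\times(b+1)$ Cauchy matrix modulo a prime between $2b$ and $4b$, with entries lifted to integers in $[0,4b]$. Every square submatrix of $L$ is nonsingular modulo that prime, so it has a nonzero integer determinant. Each coordinate of $L\rho$ is a linear form in $(\varphi,\alpha,\omega)$ with integer coefficients of size $O(b^2)$.

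Expand the coefficients of one such form in base $-2$. The form becomes $\sum_{d=0}^{\ell-1}(-2)^dF_d$, where $2^\ell=O(b^2)$ and each $F_d$ is a sum of distinct variables. For this form, add new private variables and the group of relations
$$F_d+\kappa_d+\kappa_{d+1}+\kappa'_{d+1}=0\quad(0\le d<\ell),$$
$$\kappa_d+\bar\kappa_d=0,\qquad\kappa'_d+\bar\kappa_d=0\quad(1\le d<\ell),$$
where $\kappa_0,\kappa_\ell,\kappa'_\ell$ are omitted. The sum $\sum_d(-2)^d(\kappa_d+2\kappa_{d+1})$ telescopes to zero. Hence, if the form vanishes, the group is solved exactly by working downwards in $d$. Conversely, if all residuals of the group are at most $\sigma$ in absolute value, then the form is at most $3\cdot2^\ell\sigma$ in absolute value. The $2s$ groups add $O(b/\log b)$ variables and relations. This proves item 1 and the size claims.

For item 2, let $E$ be the set of basic relations whose residual exceeds $\sigma$ in absolute value. Then $|E|<s$, and more than $s$ groups contain no such residual. Choose a set $E'$ of $|E|$ of these groups. We get $\|L_{E',E}\,\rho_E\|_\infty=O(b^2)\sigma$. By Cramer's rule,
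$$\|\rho\|_\infty\le s(4bs)^s\,O(b^2)\,\sigma=2^{O(b/\log b)}\sigma .$$
Now apply (3). ∎

We next connect gates in series so that a few of them may fail entirely. We use checksums, as in [16], and replication, as in [17]. Put $\epsilon_0=\epsilon/4$ and $\lambda=\epsilon/k$. Let $N$ be a large integer depending only on $\epsilon$, and set
$$c=\frac{\lambda}{40N},\quad T=\lceil\log^4n\rceil,\quad T'=T+\lceil\log^3n\rceil,\quad b=\Big\lfloor\frac{(1-\lambda)n}{T}\Big\rfloor,\quad J=\lceil2cn\rceil+2 .$$
With $\Gamma$ from Lemma 8, we have
$$|\Gamma|^T=n^{(1-\lambda+o(1))n/2}.\tag{4}$$

**The frame.** A *ladder* on variables $f_0,f_1,\dots$ consists of the relations
$$f_l+\bar f_l=0,\qquad f_l'+\bar f_l=0,\qquad f_l+f_l'+f_{l+1}=0,$$
which express $f_{l+1}=-2f_l$. The *frame* has four parts:

- a ladder on $a_0,\dots,a_{2b}$, whose last variable is also called $z_0$;
- variables $z_u,\bar z_u$ with relations $z_u+\bar z_u=0$, for $1\le u\le T$;
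- a ladder on $\nu_0,\dots,\nu_J$, where $\nu_0$ is the variable $z_T$;
- relations computing $2T'$ distinct new variables
$$\alpha_i=\sum_{u=1}^Ti^uz_{u-1},\qquad\omega_i=\sum_{u=1}^Ti^uz_u\qquad(1\le i\le T').\tag{5}$$

In the last part, each new variable is defined as minus an earlier variable, or minus the sum of two earlier ones. Repeated doubling computes (5) in $\mathrm{polylog}(n)$ steps. Residuals of size at most $\sigma$ therefore perturb (5) by at most $2^{\mathrm{polylog}(n)}\sigma$. Every frame relation has two or three variables.

Attach a separate gate to each pair of terminals $(\alpha_i,\omega_i)$. The whole system has an exact solution with $a_0=1$ and $z_u=4^b\Gamma^u$.

**The coordinates.** Give each frame variable $N$ *slots* for every frame relation that contains it. Give one extra slot to each terminal and to $a_0$. Each frame variable receives twice as many coordinates, called its *copies*, as it has slots. Each private variable receives one coordinate. The number of coordinates used is at most
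$$T'(b+o(b))+18N(2b+J)+\mathrm{polylog}(n)\le(1-\lambda/10+o(1))n .$$
Let $w^*$ give each of these coordinates the value of its variable in the exact solution. Choose $w^*$ on the remaining coordinates so that $\sum_iw^*_i=1$.

**The distribution $\mu$.** Draw $v$ as follows.

1. For each frame variable independently, assign distinct copies to its slots uniformly at random. Each frame relation then yields $N$ sets of coordinates, called its *instances*. Let $i_0$ be the copy in the extra slot of $a_0$.
2. In each gate, choose one relation uniformly and independently. Replace its terminals by the copies in their extra slots, to obtain one more instance. All instances are disjoint and avoid $i_0$.
3. Keep each instance independently with probability $1/2$, and draw a uniform sign $\xi$. Set $v_{i_0}=1$, set $v_i=-\xi$ on the kept instances, and set $v_i=\xi$ elsewhere.

For $w\in\mathbb R^n$ and an instance $e$, write $\rho_e=\sum_{i\in e}w_i$. Then
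$$\langle w,v\rangle=w_{i_0}+\xi X,\qquad X=\sum_{i\ne i_0}w_i-2\sum_{e\text{ kept}}\rho_e.\tag{6}$$
In particular, $\langle w^*,v\rangle=1$ on the support of $\mu$. The next lemma shows that any vote doing noticeably better than chance must reproduce the scales of $w^*$.

**Lemma 9** *For $N$ large enough and all large $n$, every $w\in\mathbb R^n$ admits numbers $Z\ge\tau\ge0$ with*
$$\mu(\langle w,v\rangle\le\tau)\ge\tfrac12-2\epsilon_0\tag{7}$$
*and the following property. Put $Z_u=Z|\Gamma|^u$. If some $v$ in the support of $\mu$ has $0<\langle w,v\rangle\le\tau$, then:*

*(A) for each $1\le u\le T$, some point $v^{(u)}$ of the cube has $\langle w^*,v^{(u)}\rangle=1+2\cdot4^b|\Gamma|^u$ and $Z_u\le|\langle w,v^{(u)}\rangle|\le3Z_u$;*

*(B) there is an interval $I\supseteq[-Z_T/2,Z_T/2]$ of length at least $2^JZ_T$, each of whose $2^J$ equal subintervals contains a value taken by $\langle w,\cdot\rangle$ on the cube.*

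*Proof.* If $\mu(\langle w,v\rangle\le0)\ge\frac12-2\epsilon_0$, take $Z=\tau=0$. Assume from now on that this inequality fails.

Let $\tau$ be the largest number with $\Pr(w_{i_0}\ge\tau)\ge\epsilon_0$, so that $\Pr(w_{i_0}>\tau)<\epsilon_0$. The symmetry of $\xi$ in (6) gives $\mu(\langle w,v\rangle\le\tau)\ge(1-\epsilon_0)/2$. This proves (7), and our assumption then forces $\tau>0$.

Put $\sigma=\tau/50$ and $V=\lceil(50/\epsilon_0)^2\rceil$. Call an instance *violated* if $|\rho_e|>\sigma$. We claim that
$$\Pr(\text{at least }V\text{ instances are violated})<1-\epsilon_0.\tag{8}$$
Indeed, given steps 1 and 2, $X$ is a constant plus $\sum_e\pm\rho_e$. If $V$ instances are violated, the Littlewood–Offord inequality gives $|X|\le\tau$ with conditional probability at most $50/\sqrt V\le\epsilon_0$. If (8) failed, we would therefore have $w_{i_0}\le\tau<|X|$ with probability at least $1-3\epsilon_0$. Then $\mu(\langle w,v\rangle\le0)\ge(1-3\epsilon_0)/2$, contrary to our assumption.

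*The frame is nearly satisfied.* Fix a frame relation, and let $\pi$ be the probability that a given instance of it is violated. Two of its instances are distributed as independent instances conditioned on being disjoint, an event of probability at least $1-3/(2N)$. The number of its violated instances thus has mean $N\pi$ and variance at most $3N$. If $\pi\ge\epsilon_0$, this number is at least $\epsilon_0N/2$ with probability at least $1-12/(\epsilon_0^2N)$. We fix $N$ large enough for this to contradict (8). Hence $\pi<\epsilon_0$ for every frame relation.

For each frame variable $f$, take a frame relation containing it and fix the copies of the other variables by averaging. We obtain a number $\theta(f)$ such that more than a fraction $1-\epsilon_0$ of the copies of $f$ have weight within $\sigma$ of $\theta(f)$. Call these copies *typical*. Since $4\epsilon_0<1$, every frame relation has a possible instance that is not violated and uses only typical copies. So $\theta$ has residual at most $4\sigma$ in absolute value on every frame relation. In particular, along both ladders,
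$$|\theta(f_{l+1})+2\theta(f_l)|\le12\sigma.\tag{9}$$

Some typical copy of $a_0$ has weight at least $\tau$, so $\theta(a_0)\ge49\sigma$. Set $Z=4^b\theta(a_0)\ge\tau$. By (9),
$$|\theta(z_0)-Z|\le12\cdot4^b\sigma\le Z/4.$$

*Most gates work.* Evaluate each gate with $w$ on its private variables and $\theta$ on its terminals. Call it *faulty* if at least $s$ residuals exceed $3\sigma$ in absolute value. A faulty gate produces a violated instance with probability at least $(1-2\epsilon_0)s/(2b)\ge1/(4\log^2n)$. These events are independent for different gates, because their terminals are distinct. If more than $T'-T$ gates were faulty, the expected number of these events would tend to infinity, contradicting (8).

By Lemma 8, at least $T$ gates therefore satisfy $|\theta(\omega_i)-\Gamma\theta(\alpha_i)|\le3\cdot2^b|\Gamma|\sigma$. Any $T$ rows of the integer matrix $(i^u)$ in (5) form an invertible matrix, whose inverse has entries at most $2^{\mathrm{polylog}(n)}$ in absolute value. It follows that, for every $u$,
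$$|\theta(z_u)-\Gamma\theta(z_{u-1})|\le2^{b+\mathrm{polylog}(n)}|\Gamma|\sigma .$$
Dividing by $|\Gamma|^u$ and summing gives $|\Gamma^{-u}\theta(z_u)-\theta(z_0)|\le2^{b+\mathrm{polylog}(n)}\sigma=o(Z)$. Thus
$$\tfrac23Z_u\le|\theta(z_u)|\le\tfrac43Z_u.\tag{10}$$

*Proof of (A).* Fix an outcome of steps 1 to 3 that produces the given $v$. Half of the copies of each frame variable occupy no slot. Hence both $z_u$ and $\bar z_u$ have a typical copy on which $v$ equals $\xi$. Flipping the appropriate one of these two coordinates increases $\langle w^*,v\rangle$ by $2\cdot4^b|\Gamma|^u$. The resulting point has $|\langle w,v^{(u)}\rangle|$ within $\tau+10\sigma$ of $2|\theta(z_u)|$, and (10) applies.

*Proof of (B).* Put $\Theta=(-2)^{-J}\theta(\nu_J)$. Applying (9) downwards gives $|\theta(\nu_l)-(-2)^l\Theta|\le12\sigma$ for all $l$. By (10), $|\Theta|\ge Z_T/2$.

Choose one typical copy of each of $\nu_0,\dots,\nu_{J-1}$. Flipping the copy of $\nu_l$ in $v$ changes $\langle w,v\rangle$ by $\pm2^{l+1}|\Theta|$, with a fixed sign and an error of at most $\tau$. For any fixed signs, the subset sums of $\pm1,\pm2,\dots,\pm2^{J-1}$ are $2^J$ consecutive integers that include $0$. For each such integer $j$, we thus obtain a value of $\langle w,\cdot\rangle$ within $(J+1)\tau<|\Theta|$ of $2j|\Theta|$. Take $I$ to be the union of the intervals $[(2j-1)|\Theta|,(2j+1)|\Theta|]$. ∎

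## 6 Lower Bounds on $C_Q^{(K)}$ for All Posteriors

It remains to prove Proposition 7. The following lemma charges a nonnegative polynomial two roots for each scale at which it must be small. Roots are complex and are counted with multiplicity.

**Lemma 10** *Let $g$ be a real polynomial of degree at most $k$ that is nonnegative on $[-Y,Y]$. Suppose that $g(0)\ge1$ and $g(t_0)\le1-\epsilon_0/2$, where $t_0>0$ and $r\stackrel{\rm def}{=}2kt_0/\epsilon_0<Y$. Then:*

1. *$g$ has at least two roots of modulus at most $r$;*
2. *if $t$ is real, $2r<|t|\le Y/2$ and $g(t)<3^{-k}(t/(2r))^2$, then $g$ has at least two roots in the disc $|\zeta-t|\le|t|/2$.*

*Proof.* Write $g(t)=g(0)\prod_\zeta(1-t/\zeta)$. Nonreal roots come in conjugate pairs, and real roots in $]-Y,Y[$ have even multiplicity. It therefore suffices to find one root in each disc.

If all roots had modulus greater than $r$, we would have $g(t_0)>(1-\epsilon_0/(2k))^k\ge1-\epsilon_0/2$. This proves item 1.

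If $|\zeta-t|>|t|/2$, then $|\zeta|<3|\zeta-t|$, so $|1-t/\zeta|>1/3$. The two roots from item 1 satisfy $|1-t/\zeta|\ge|t|/(2r)$. If the second disc contained no root, we would thus have $g(t)\ge3^{-k}(t/(2r))^2$. ∎

*Proof of Proposition 7.* Put $u_0=\lceil T/\sqrt{\log n}\,\rceil$. By (4),
$$|\Gamma|^{u_0}=2^{\Omega(n\sqrt{\log n})},\qquad|\Gamma|^{T-u_0-q}=n^{(1-\lambda+o(1))n/2}.\tag{11}$$
Define a set $U$ of $q-1$ indices by
$$U=\{u_0+j:1\le j\le q-1\}\quad\text{for Theorem 5},$$
$$U=\{u_0+j:1\le j\le q-2\}\cup\{T\}\quad\text{for Theorem 6}.$$
Let $\mathcal V$ be the set of points of the cube at which $\langle w^*,v\rangle$ equals $1$ or one of the numbers $1+2\cdot4^b|\Gamma|^u$ with $u\in U$. Put
$$D_0=(1-\epsilon_0)\mu+\epsilon_0\,\mathrm{Unif}(\mathcal V),$$
and define $D_1$ by item 3. Item 1 holds by construction.

Suppose that item 2 fails for some $w$ and $p$, and take $\tau$ and $Z$ from Lemma 9. If $p(\langle w,v\rangle)\ge1-\epsilon_0$ for all $v$ in the support of $\mu$ with $\langle w,v\rangle\le\tau$, then for large $n$
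$$\mathbf E_{D_1}p(\langle w,v\rangle)\ge(1-\eta)(1-\epsilon_0)^2\big(\tfrac12-2\epsilon_0\big)\ge\tfrac12-\epsilon .$$
So some such $v$ has $p(t_0)<1-\epsilon_0$, where $t_0=\langle w,v\rangle\le\tau$. Admissibility forces $t_0>0$, and therefore (A) and (B) hold.

All values of $\langle w,\cdot\rangle$ on the cube lie in $[-1,1]$, so (B) implies $Z_T\le2/(2^J-2)=o(1)$. Put $t_u=\langle w,v^{(u)}\rangle$. Each point of $\mathcal V$ has $D_1$-probability at least $\epsilon_02^{-n-1}$. Since $\mathbf E_{D_1}p<1/2$, we obtain
$$p(t_u)\le2^n/\epsilon_0\quad\text{and}\quad|t_u|/t_0\ge|\Gamma|^{u_0}=2^{\Omega(n\sqrt{\log n})}\qquad(u\in U).\tag{12}$$
The ratios between successive $|t_u|$ are at least $|\Gamma|/3$. Hence the $q$ discs of Lemma 10, centred at $0$ and at the $t_u$ with $u\in U$, are disjoint.

*The case of Theorem 5.* Let $K=\lfloor2^{cn}\rfloor$. Every point of the cube has $D_1$-probability at least $\eta2^{-n}$. So $0\le p\le2^n/\eta$ at some point of each of the $2^J$ subintervals of $I$. Since $2^J\ge4K^2$, Markov's inequality gives, by the argument of [18],
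$$\max_I|p|\le\frac{2^n}{\eta}+\frac12\max_I|p|,\qquad\text{hence}\qquad\max_I|p|\le\frac{2^{n+1}}{\eta}.$$

Put $Y=Z_{u_0+q}$, so that $[-Y,Y]\subseteq I\cap[-1,1]$. Apply Markov's inequality $k$ times. On $[-Y,Y]$, the polynomial $p$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most
$$\Big(\frac{2K^2Y}{Z_T}\Big)^k\,\frac{2^{n+1}}{\eta}=2^{O(n)}\,n^{-(k/2-\epsilon/2+o(1))n}\,n^{(k/2-\epsilon)n}\le\frac{\epsilon_0}{4},$$
where we used (11) and $\lambda=\epsilon/k$.

Let $g$ be this Taylor polynomial plus $\epsilon_0/4$. Then $p\le g\le p+\epsilon_0/2$ on $[-Y,Y]$. By (12), Lemma 10 applies to $g$ at every $t_u$ with $u\in U$. It gives two roots in each of $q$ disjoint discs, hence $k$ roots. This is impossible, because $g$ is nonzero and has degree at most $k-1$.

*The case of Theorem 6.* Now $\deg p\le k$, and we apply Lemma 10 directly to $g=p$ with $Y=1$. The $q$ discs account for all $k$ roots of $p$. Two of them lie in the disc centred at $t_T$, and these satisfy $|1+t_T/\zeta|\ge1$. The other $k-2$ have modulus at most $Z_{u_0+q}$. By (11),
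$$p(-t_T)\ge\big(Z_T/Z_{u_0+q}-1\big)^{k-2}\ge n^{(k/2-1-\epsilon/2-o(1))n}.$$
The point $-v^{(T)}$ has $D_1$-probability at least $\eta\epsilon_02^{-n}$. Its contribution to $\mathbf E_{D_1}p$ is therefore at least $n^{(\epsilon/2-o(1))n}$, which contradicts $\mathbf E_{D_1}p<1/2$. ∎

## 7 Conclusion

For $n$ voters and a fixed even order $k$, assuming that some posterior has $C_Q^{(k)}=0$, the worst-case cost of certifying a moment bound below a fixed level in $]0,1/2[$ is $n^{(k/2+o(1))n}$ examples (Bound 1 and Theorem 5). The case $k=2$ gives a rigorous form to the inapproachability argument of [1]. It also shows that, in the worst case, no subexponential number of moments lowers the exponent. Knowledge of the input distribution makes the number of labels polynomial for $k=2$. For certificates of each fixed even order $k\ge4$, that number remains superexponential (Bound 2 and Theorem 6).

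Our distributions are adversarial and our estimates are asymptotic, so higher moments may still be useful on particular data sets. Two questions remain open. The first is the cost of approaching $\inf_QC_Q^{(k)}$ for $k\ge4$ when this infimum is positive. The second is the tradeoff between labelled and unlabelled examples when the order of the certificate exceeds $k$.
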